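# Lebesgue Infinite Sums of Convex Functions: How Many Terms Does the Subdifferential Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ε-subdifferential of a Lebesgue sum $f=\sum_{i\in I}f_i$ of proper lsc convex functions can be recovered from finite subsums by a limiting process. We estimate, on $\mathbb R^n$, how many reweighted terms a prescribed accuracy requires. If $f$ is merely proper and $n\ne3$, then $O(\gamma^{-2n/(n+3)}+\gamma^{-(n-1)/2})$ of the functions $f_i$, $f_i^+$ reproduce its Moreau envelope within $\gamma$ on the unit ball. This order is optimal, and no qualification or boundedness condition is needed. For $n=3$ our bounds differ by a logarithm. If $|f|\le1$ on the ball of radius 2, the ε-subdifferentials relative to the unit ball can be matched at the same base point, up to $\gamma$ in ε and $\delta$ in the subgradient. For every $n$ and all small $\gamma,\delta$, the worst-case number of terms is then of order
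$$\min\big\{\gamma^{-2n/(n+3)},\ \delta^{-2}\log\big(1+\delta\gamma^{-(n-1)/(n+3)}\big)\big\}.$$
All constants depend only on $n$.

**Keywords:** Lebesgue infinite sum, ε-subdifferential, Moreau envelope, sparsification, partial colouring.

**2020 Mathematics Subject Classification:** 49J52, 26B25, 52A27, 41A46.

## 1. Introduction

Let $I$ be a non-empty set and let $f_i$, $i\in I$, be proper lsc convex functions. Their Lebesgue sum is
$$f:=\sum_{i\in I}f_i^+-\sum_{i\in I}f_i^-,$$
with the convention $(+\infty)-(+\infty)=+\infty$. Hantoute, Jourani and Vicente-Pérez [5] studied $\partial_\varepsilon f$ without any qualification condition or summable minorant. Their central step, [5, Theorem 4.3], recovers $\partial_\varepsilon f(x)$ from the finite sums $\sum_{i\in K}f_i+\sum_{i\in J}f_i^+$ through a lower limit and two closures. Finite subsums also underlie the fuzzy rules of [6].

These results leave open how many terms are needed. Without weights there is no bound, as one sees by splitting a function into many equal parts. We therefore work on $\mathbb R^n$ with weighted subsums
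$$g=\sum_{i\in K}w_if_i+\sum_{i\in J}w_if_i^+,\qquad w_i>0. \tag{1}$$
We ask for a single $g$ that serves on a whole region, and whose length $|K|+|J|$ depends only on $n$ and the accuracy.

Two classical problems are of this type. For indicators of half-spaces one meets polyhedral approximation, where accuracy $\gamma$ requires about $\gamma^{-(n-1)/2}$ facets (Dudley [4], Bronshtein and Ivanov [3]). For positive parts of affine functions one meets the approximation of zonoids. There the answer is $\gamma^{-2n/(n+3)}$, by Bourgain, Lindenstrauss and Milman [2], Matoušek [9] and Siegel [15]. Sums of norms and of absolute values have also been sparsified with attention to the dimension [7, 12].

Derivatives are more delicate. For positive parts of affine functions, $O(\delta^{-2n/(n+1)})$ terms reproduce them within $\delta$ [15]. For general convex functions, Tian and Royset [16] showed that uniform convergence of subdifferentials under random sampling holds for $n=1$ and can fail for $n\ge2$.

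Our first main result, Theorem 6.1, assumes only that $f$ is proper. The terms may be extended-valued, and $\operatorname{dom}f$ may have empty interior. Let $B$ be the unit ball. In the worst case, the length needed to reproduce the Moreau envelope of $f$ within a small $\gamma$ on $B$ has the following order.

| $n=1$ | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $\gamma^{-1/2}$ | $\gamma^{-4/5}$ | between $\gamma^{-1}$ and $\gamma^{-1}\log(1/\gamma)$ | $\gamma^{-(n-1)/2}$ |

Thus, from dimension four on, an arbitrary Lebesgue sum is no harder to reduce than a system of linear inequalities. The resulting $g$ recovers each $x^*\in\partial_\varepsilon f(x)$ with $|x+x^*|\le1/2$ as an $(\varepsilon+4\gamma)$-subgradient, after moving $(x,x^*)$ by at most $2\varepsilon+8\gamma$. The converse also holds. We have not closed the logarithmic gap for $n=3$.

Our second main result, Theorem 6.2, keeps the base point fixed. Assuming $|f|\le1$ on $2B$, we ask that
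$$\partial_\varepsilon(f+\mathrm I_B)(x)\subset\partial_{\varepsilon+\gamma}(g+\mathrm I_B)(x)+\delta B\quad\text{for all }x\in B,\ \varepsilon\ge0. \tag{2}$$
The inclusion with $f$ and $g$ exchanged then follows. For every $n$ and all small $\gamma>0$, $\delta\ge0$, the worst-case length is of order
$$\Psi(\gamma,\delta):=\min\Big\{\gamma^{-\frac{2n}{n+3}},\ \delta^{-2}\log\Big(1+\delta\gamma^{-\frac{n-1}{n+3}}\Big)\Big\}, \tag{3}$$
where the second entry is $+\infty$ for $\delta=0$. For very small $\delta$ this is the zonoid rate. For $\gamma^{(n+1)/(n+3)}\le\delta\le\gamma^{(n-1)/(n+3)}$ the order is $\delta^{-1}\gamma^{-(n-1)/(n+3)}$. Beyond that range it is $\delta^{-2}$ times a logarithm.

We remove terms by repeated partial colouring and chaining, following the scheme of [9, 15] and using the lemma of Lovett and Meka [8]. Our nets are taken in Minty's parametrization [11], in the spirit of Dudley's construction [4]. For Theorem 6.1 we add a maximum principle and a covering built from ε-subdifferentials. This covering is a functional counterpart of the Macbeath-region packings in [1]. For Theorem 6.2 we slice the graph of the gradient along level sets of a partial derivative. The lower bound places ridge functions in many separate caps of a paraboloid, and a related encoding of bits along a curved kink appears in [16].

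Section 2 contains the tools. Section 3 relates our two error measures to ε-subdifferentials. Section 4 shows how to remove terms from a finite sum, and Section 5 constructs sums that resist reduction. The main theorems are proved in Section 6.

## 2. Notation and preliminary results

We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_1$ for the $\ell_1$-norm, $\mathbf e_j$ for the coordinate vectors, and $q:=\frac12|\cdot|^2$. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. The relation $a\asymp b$ means $cb\le a\le Cb$.

The class of proper lsc convex functions on $\mathbb R^n$ is $\Gamma_0$, and $\mathrm I_A$ is the indicator of $A$. For $\varphi\in\Gamma_0$, the relation $x^*\in\partial_\varepsilon\varphi(x)$ means $\varphi(x)+\varphi^*(x^*)-\langle x^*,x\rangle\le\varepsilon$.

We use standard convex analysis as in [13]. The Moreau envelope $e_\varphi(z):=\min_x\{\varphi(x)+q(z-x)\}$ is finite and convex, has a 1-Lipschitz gradient, and satisfies
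$$(\varphi+q)^*=q-e_\varphi=e_{\varphi^*}. \tag{4}$$
Put
$$\Delta_\varphi(x,z):=\varphi(x)+q(z-x)-e_\varphi(z)\ge0.$$
By (4), $z\in\partial_t(\varphi+q)(x)$ if and only if $\Delta_\varphi(x,z)\le t$.

For a convex $C^1$ function $\varphi$, put $D_\varphi(x,p):=\varphi(x)-\varphi(p)-\langle\nabla\varphi(p),x-p\rangle$. Then
$$0\le D_\varphi(x,p)\le\langle\nabla\varphi(x)-\nabla\varphi(p),x-p\rangle, \tag{5}$$
and, for $t>0$,
$$\max_{z\in\partial_t\varphi(x)}\langle z-\nabla\varphi(x),v\rangle=\inf_{\lambda>0}\frac{D_\varphi(x+\lambda v,x)+t}{\lambda}. \tag{6}$$

**Lemma 2.1.** *If a monotone net $(\varphi_\alpha)\subset\Gamma_0$ converges pointwise to $\varphi\in\Gamma_0$, then $e_{\varphi_\alpha}\to e_\varphi$ uniformly on $B$.*

**Proof.** By Dini's theorem, pointwise convergence is enough. For a decreasing net, interchange the two infima. For an increasing net, the sets $\{\varphi_\alpha+q(z-\cdot)\le\sup_\beta e_{\varphi_\beta}(z)\}$ are non-empty, compact and decreasing. A common point gives $e_\varphi(z)\le\sup_\beta e_{\varphi_\beta}(z)$. □

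**Lemma 2.2.** *Let $\psi_i:2B\to\mathbb R_+$ be convex, with $\sum_i\psi_i\le\omega$. Then there are $\ell_i\ge0$ with $\sum_i\ell_i\le C\omega$ such that all subgradients of $\psi_i$ at points of $B$ have norm at most $\ell_i$.*

**Proof.** Fix a polytope $\Pi$ with $\frac32B\subset\Pi\subset2B$. These subgradients have norm at most $2\max_\Pi\psi_i$. Take $\ell_i:=2\sum_v\psi_i(v)$, where $v$ runs over the vertices of $\Pi$. □

A *test* is a pair $(v,\lambda)\in\mathbb R^M\times\mathbb R_+$. A vector $\chi$ *passes* it if $|\langle\chi,v\rangle|\le\lambda|v|$. We say that a property of $\chi\in[-1,1]^M$ *costs at most $m$* if it follows from passing a countable family of tests with $\sum e^{-\lambda^2/16}\le m$. Costs add under conjunction, and a homogeneous linear equation costs at most 1.

**Lemma 2.3.** *If a property costs at most $M/16$, there is $\chi\in[-1,1]^M$ such that both $\chi$ and $-\chi$ have it, and $\chi_i=-1$ for at least $M/4$ indices.*

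**Proof.** Take finitely many of the tests and a small $\eta>0$. By [8, Theorem 4], some $\chi\in[-1,1]^M$ passes them and has $|\chi_i|\ge1-\eta$ for at least $M/2$ indices. Compactness extends this to all the tests and to $\eta=0$. The tests are symmetric, so we may replace $\chi$ by $-\chi$ if necessary. □

**Lemma 2.4.** *Let $T\subset\mathbb R^M$, $r>0$ and $\mu\ge1$. Suppose that, for each integer $k\ge0$, the set $T$ lies within distance $2^{-k}r$ of a union of at most $2^{(n+1)k}\mu$ linear subspaces of dimension at most $n+1$.*

*(i) The property $\sup_{v\in T}|\langle\chi,v\rangle|\le Cr$ costs at most $C\mu$.*

*(ii) If $|v|\le r$ on $T$ and $m>0$, the property $\sup_{v\in T}|\langle\chi,v\rangle|\le Cr\sqrt{\log(2+\mu/m)}$ costs at most $m$.*

**Proof.** We begin with (ii). For $k\ge1$, the ball of radius $r$ in each subspace is covered by $2^{3(n+1)k}$ balls of radius $2^{-k}r$. Hence $T$ contains a $2^{2-k}r$-net $A_k$ with at most $2^{4(n+1)k}\mu$ points. Put $A_0:=\{0\}$.

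For each $u\in A_k$ choose $u'\in A_{k-1}$ with $|u-u'|\le2^{3-k}r$. Impose the test $(u-u',\lambda_k)$, where
$$e^{\lambda_k^2/16}=2^{(4n+5)k}(2+\mu/m).$$
The total cost is at most $m$. By telescoping, $|\langle\chi,u\rangle|\le\sum_k2^{3-k}r\lambda_k$ on $\bigcup_kA_k$, and hence on $T$. This proves (ii).

For (i), let $V$ be the sum of the subspaces given for $k=0$. The condition $\chi\perp V$ costs at most $(n+1)\mu$. Now apply (ii), with $m=\mu$, to the orthogonal projection of $T$ onto $V^\perp$. □

## 3. Weighted subsums

In this section $f$ is the Lebesgue sum of functions $f_i\in\Gamma_0$, $i\in I$. For finite $K\subset I$, the convex functions
$$h_K:=\sum_{i\in K}f_i+\sum_{i\notin K}f_i^+$$
decrease to $f$ as $K$ grows [5, (15)]. In particular, $f$ is convex. At any point where $f$ is finite, $\sum_i|f_i|$ is finite.

**Lemma 3.1.** *Suppose that $f$ is proper. Let $A$ be the affine hull of $\operatorname{dom}f$, and let $p\in\operatorname{ri}\operatorname{dom}f$. There are vectors $a_i$ with $\sum_i|a_i|<+\infty$ and $f_i\ge f_i(p)+\langle a_i,\cdot-p\rangle$ on $A$. Consequently, $f\in\Gamma_0$.*

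**Proof.** Choose a subgradient $a_i\in A-p$ of $f_i|_A$ at $p$. For small $v\in A-p$,
$$|\langle a_i,v\rangle|\le|f_i(p+v)|+|f_i(p-v)|+|f_i(p)|,$$
and the right side is summable. Thus $\sum_i|a_i|<+\infty$. On the closed set $A$, the function $f$ is an affine function plus a sum of nonnegative lsc functions, and outside $A$ it equals $+\infty$. □

**Definition 3.2.** A *subsum* is a function $g$ of the form (1), with $K,J\subset I$ finite and disjoint. Its *length* is $|K|+|J|$. It is *plain* if $J=\emptyset$.

**Lemma 3.3.** *If $f$ is proper and $\gamma>0$, some subsum $g\in\Gamma_0$ satisfies $|e_f-e_g|\le\gamma$ on $B$.*

**Proof.** Apply Lemma 2.1 to the decreasing net $(h_K)$. Then fix $K$ and apply it to the net $\sum_{i\in K}f_i+\sum_{i\in J}f_i^+$, which increases to $h_K$ as $J$ runs over the finite subsets of $I\setminus K$. □

The positive parts cannot be omitted. For $f_k(x)=(-1)^kx$, $k\in\mathbb N$, we have $f=\mathrm I_{\{0\}}$, whereas every plain subsum is linear.

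The next two propositions express our error measures in terms of subgradients.

**Proposition 3.4.** *Let $f,g\in\Gamma_0$ satisfy $|e_f-e_g|\le\gamma$ on $B$. If $x^*\in\partial_\varepsilon f(x)$ and $|x+x^*|\le1/2$, then there are $y,y^*$ such that*
$$y^*\in\partial_{\varepsilon+4\gamma}g(y),\qquad|y-x|+|y^*-x^*|\le2\varepsilon+8\gamma.$$

**Proof.** By (4), every $\varphi\in\Gamma_0$ satisfies
$$\varphi(y)+\varphi^*(y^*)-\langle y^*,y\rangle=\Delta_\varphi(y,z)+\Delta_{\varphi^*}(y^*,z)-q(z-y-y^*). \tag{7}$$
Take $z:=x+x^*$, so that $\Delta_f(x,z)+\Delta_{f^*}(x^*,z)\le\varepsilon$. Put $F:=f+q$ and $G:=g+q$. Then $|F^*-G^*|\le\gamma$ on $B$. Fenchel duality and the inequality $F^*(z+v)\ge\langle z+v,x\rangle-F(x)$ give
$$\min_y\Big\{\Delta_g(y,z)+\tfrac12|y-x|\Big\}=\max_{|v|\le1/2}\{G^*(z)-G^*(z+v)+\langle v,x\rangle\}\le\Delta_f(x,z)+2\gamma.$$
Let $y$ attain the minimum. By (4), the same argument applies to $f^*,g^*,x^*$ and produces $y^*$. Add the two estimates and use (7) for $g$. □

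**Proposition 3.5.** *Let $f,g\in\Gamma_0$ be finite on $2B$. Then (2) holds if and only if*
$$|(g-f)(x)-(g-f)(y)|\le\gamma+\delta|x-y|\quad\text{for all }x,y\in B. \tag{8}$$
*In that case (2) remains true with $f$ and $g$ exchanged, and with $\mathrm I_B$ replaced by any $h\in\Gamma_0$ such that $\operatorname{dom}h\subset B$.*

**Proof.** Assume (8). The definition of the ε-subdifferential and the sum rule give
$$\partial_\varepsilon(f+h)(x)\subset\partial_{\varepsilon+\gamma}(g+h+\delta|\cdot-x|)(x)\subset\partial_{\varepsilon+\gamma}(g+h)(x)+\delta B.$$
Moreover, (8) is symmetric in $f$ and $g$.

Conversely, assume (2). Take $x,y\in B$ and $y^*\in\partial f(y)$. Then $y^*\in\partial_\varepsilon(f+\mathrm I_B)(x)$ for $\varepsilon:=f(x)-f(y)+\langle y^*,y-x\rangle$. Hence
$$\langle y^*,y-x\rangle\le g(y)-g(x)+\varepsilon+\gamma+\delta|x-y|.$$
Substituting $\varepsilon$ gives one half of (8), and exchanging $x$ and $y$ gives the other. □

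We finish with some facts about the rates. For $0<\gamma\le1/2$, put
$$\Phi(\gamma):=\begin{cases}\gamma^{-2n/(n+3)},&n\le2,\\ \gamma^{-1}\log(1/\gamma),&n=3,\\ \gamma^{-(n-1)/2},&n\ge4.\end{cases}$$
For $\gamma,\lambda\in(0,1]$ and $\delta\in[0,1]$, the function (3) satisfies $\Psi\ge\log2$ and
$$\lambda^{-1/2}\Psi(\gamma,\delta)\le\Psi(\lambda\gamma,\lambda\delta)\le\lambda^{-2}\Psi(\gamma,\delta). \tag{9}$$
If $\delta\le\gamma^{(n+1)/(n+3)}$, then $\Psi\asymp\gamma^{-2n/(n+3)}$. If $\delta\ge\gamma^{(n+1)/(n+3)}$, we set
$$\tau:=\gamma/\delta,\qquad\beta:=\delta\gamma^{-(n-1)/(n+3)},$$
and then
$$\Psi=\delta^{-2}\log(1+\beta),\qquad\tau\le\min\{1,\beta\},\qquad\tau^{-(n-1)/2}=\delta^{-2}\beta^{(n+3)/2}. \tag{10}$$

## 4. Removing terms from a finite sum

In this section $f=f_1+\dots+f_M$. Except in Proposition 4.3, the $f_i$ are convex $C^1$ functions on $\mathbb R^n$. We put $f_\chi:=\sum_i\chi_if_i$ for $\chi\in[-1,1]^M$. Then $f+f_\chi$ is a plain subsum in which the indices with $\chi_i=-1$ do not appear.

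We start with a local estimate for values.

**Lemma 4.1.** *Let $E$ be an ellipsoid centred at the origin. Suppose that $D_f(\cdot,p_0)\le\omega$ on $p_0+2E$, and let $0<\gamma\le\omega$. Then the property "$|f_\chi|\le C\gamma$ on $p_0+E$" costs at most $C(\omega/\gamma)^{2n/(n+3)}$.*

**Proof.** After an affine change of variables and a scaling, $p_0=0$, $E=B$ and $\omega=1$. Put $m:=\gamma^{-2n/(n+3)}$. Let $\ell_i$ be given by Lemma 2.2 for $\psi_i:=D_{f_i}(\cdot,0)$. At most $Cm$ indices have $\ell_i>1/m$. We impose $\chi_i=0$ for these and discard them. For the remaining indices, the convex function $W:=m\sum_i\ell_i\psi_i$ satisfies $|\nabla W|\le C$ on $B$.

Let $0<\rho\le1$ and $Z(x):=x+\nabla W(x)$. Since $Z(B)\subset CB$, there are at most $C\rho^{-n}$ points $p\in B$ such that every $x\in B$ satisfies $|Z(x)-Z(p)|\le\rho$ for one of them. Expanding the square and using (5), we get $|x-p|\le\rho$ and $D_W(x,p)\le\rho^2$. Also $D_{f_i}(x,p)=D_{\psi_i}(x,p)\le2\ell_i\rho$, so
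$$\sum_iD_{f_i}(x,p)^2\le\frac{2\rho}{m}D_W(x,p)\le\frac{2\rho^3}{m}.$$
Thus $(f_i(x))_i$ lies within $(2\rho^3/m)^{1/2}$ of the span of $(f_i(p))_i$ and the $n$ vectors $(\partial_jf_i(p))_i$. Take $\rho=2^{-2k/3}m^{-1/n}$ and apply Lemma 2.4(i) with $r=\sqrt2\gamma$ and $\mu=Cm$. □

Without a qualification condition, the ellipsoids on which $f$ is controlled may be arbitrarily thin. The next lemma counts them. Put $F:=f+q$ and
$$\varrho_t(x):=\max\{|z-\nabla F(x)|:z\in\partial_tF(x)\}.$$
The function $\Delta_f(x,\cdot)$ is convex and nonnegative, has a 1-Lipschitz gradient, and vanishes at $\nabla F(x)$. Therefore
$$\nabla F(x)+\sqrt{2t}\,B\subset\partial_tF(x),\qquad\varrho_t(x)\le\varrho_{2t}(x)\le2\varrho_t(x). \tag{11}$$

**Lemma 4.2.** *For $0<t\le1$, the set*
$$\Omega_t:=\{x:|\nabla F(x)|\le1,\ 1\le\varrho_t(x)\le2\}$$
*is covered by at most $Ct^{-(n-1)/2}$ ellipsoids $p+E$, with $E$ centred at the origin, such that $D_F(\cdot,p)\le t$ on $p+2E$.*

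**Proof.** For $x\in\Omega_t$, put $S_x:=\partial_tF(x)\subset3B$. This convex body contains the ball in (11) and a point at distance at least 1 from its centre. Hence
$$\operatorname{vol}S_x\ge ct^{(n-1)/2}. \tag{12}$$
Define a norm by $\|v\|_x:=t^{-1}\max\{\langle z-z',v\rangle:z,z'\in S_x\}$. If $\|v\|_x<1$, then (6) gives $\lambda>0$ with $D_F(x+\lambda v,x)+t<\lambda t$. This forces $\lambda>1$, so by convexity and continuity,
$$D_F(x+v,x)\le t\quad\text{whenever }\|v\|_x\le1. \tag{13}$$

Let $b_x$ be the centroid of $S_x$, and put $S'_x:=\frac12(S_x+b_x)$. The classical inclusion $b_x-S_x\subset n(S_x-b_x)$ (see [14]) yields
$$z+\frac{S_x-S_x}{2(n+1)}\subset S_x\quad\text{for all }z\in S'_x. \tag{14}$$

Suppose that $x,y\in\Omega_t$ and $z\in S'_x\cap S'_y$. If $\|v\|_y\le1$, then (13) gives
$$\Delta_f(y+v,z)=D_F(y+v,y)+\Delta_f(y,z)+\langle\nabla F(y)-z,v\rangle\le3t.$$
Consequently, for every $z'\in S_x$,
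$$\langle z'-z,y+v-x\rangle\le\Delta_f(y+v,z)+\Delta_f(x,z')\le4t.$$
By (14), $\|y+v-x\|_x\le8(n+1)$. Using this for $v=0$ and for $\pm v$, we obtain
$$\|y-x\|_x\le C,\qquad\|\cdot\|_x\le C\|\cdot\|_y. \tag{15}$$

Now choose $p_1,p_2,\ldots\in\Omega_t$, for as long as possible, such that $\|p_k-p_j\|_{p_j}>1/(2\sqrt n)$ whenever $j<k$. Fix $z$ and consider those $p_j$ for which $z\in S'_{p_j}$. By (15), their norms are uniformly equivalent. In any one of these norms, the points are $c$-separated and form a set of diameter at most $C$. So there are at most $C$ of them.

It follows that $\sum_j\operatorname{vol}S'_{p_j}\le C$. By (12), the selection stops after at most $Ct^{-(n-1)/2}$ steps. By John's theorem [14] there are centred ellipsoids $E_j$ with
$$\{\|\cdot\|_{p_j}\le1/(2\sqrt n)\}\subset E_j,\qquad2E_j\subset\{\|\cdot\|_{p_j}\le1\}.$$
The sets $p_j+E_j$ cover $\Omega_t$, and (13) gives the required bound. □

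**Proposition 4.3.** *There is $C_1=C_1(n)$ with the following property. Let $f_1,\dots,f_M\in\Gamma_0$ have a proper sum $f$, let $0<\gamma\le1/2$, and suppose that $M\ge C_1\Phi(\gamma)$. Then some plain subsum $g$ of length at most $3M/4$ satisfies $|e_f-e_g|\le C\gamma$ on $B$.*

**Proof.** Suppose first that the $f_i$ are $C^1$. We show that the property
$$e_{f+f_\chi}\ge e_f-C\gamma\quad\text{on }B \tag{16}$$
costs at most $C\Phi(\gamma)$. Write $x(z):=\nabla F^*(z)$, so that $\nabla F(x(z))=z$.

*Step 1: the tests.* Let $\mathcal Z$ be a $\sqrt\gamma$-net of the unit sphere with at most $C\gamma^{-(n-1)/2}$ points. Impose
$$f_\chi(x(z))=0,\qquad\nabla f_\chi(x(z))=0\qquad(z\in\mathcal Z). \tag{17}$$
For each $t=2^{-k}\in[\gamma,1]$, impose $|f_\chi|\le C\gamma$ on each ellipsoid of Lemma 4.2. Since $D_f\le D_F$, Lemma 4.1 bounds the total cost by
$$C\gamma^{-(n-1)/2}+C\sum_tt^{-(n-1)/2}(t/\gamma)^{2n/(n+3)}.$$
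The exponent of $t$ is $\frac{(3-n)(n+1)}{2(n+3)}$. Summing separately for $n\le2$, $n=3$ and $n\ge4$ gives the bound $C\Phi(\gamma)$.

*Step 2: $|f_\chi(x)|\le C\gamma$ whenever $|\nabla F(x)|\le1$.* Let $t_0<2\gamma$ be the smallest $t$ used in Step 1. If $\varrho_{t_0}(x)\le2$, take the largest of these $t$ with $\varrho_t(x)\le2$. By (11), $x\in\Omega_t$, and the bound was imposed in Step 1.

Otherwise, the convex set $\partial_{t_0}F(x)$ meets both $B$ and its complement, so it contains a unit vector $z'$. Choose $z\in\mathcal Z$ with $|z-z'|\le\sqrt\gamma$. A nonnegative function $\phi$ with a 1-Lipschitz gradient satisfies $|\nabla\phi|^2\le2\phi$. Applying this to $\Delta_f(x,\cdot)$ at $z'$, we get
$$D_F(x,x(z))=\Delta_f(x,z)\le2\gamma+2\gamma+\gamma/2\le5\gamma.$$
By (17),
$$|f_\chi(x)|=\Big|\sum_i\chi_iD_{f_i}(x,x(z))\Big|\le D_f(x,x(z))\le5\gamma.$$

*Step 3: a maximum principle.* Put $G:=F+f_\chi$. Since $f+f_\chi$ is convex, $G^*$ has a 1-Lipschitz gradient, and $G^*-F^*=e_f-e_{f+f_\chi}$. By (17), $G^*$ and $F^*$ have the same value and gradient at each point of $\mathcal Z$. Hence $G^*-F^*\le\gamma/2$ on the unit sphere.

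If the maximum of $G^*-F^*$ over $B$ is attained at an interior point $z$, then $\nabla G^*(z)=x(z)$. Step 2 then gives
$$G^*(z)-F^*(z)=-f_\chi(x(z))\le C\gamma.$$
This proves (16).

*Step 4: general terms.* The functions $f_i^k:=\min_y\{f_i(y)+kq(\cdot-y)\}$ are convex and $C^1$, and they increase to $f_i$ as $k\to\infty$. By Lemma 2.1, we can fix $k$ so that their sum $f^k$ satisfies $e_{f^k}\ge e_f-\gamma$ on $B$. If $C_1$ is large, Lemma 2.3 applies to property (16) for the family $(f_i^k)$ and provides $\chi$.

Put $g_\pm:=\sum_i(1\pm\chi_i)f_i$, omitting terms of weight zero. Since $g_\pm\ge\sum_i(1\pm\chi_i)f_i^k$, we have $e_{g_\pm}\ge e_f-C\gamma$ on $B$. On the other hand, $g_++g_-=2f$, so $e_{g_+}+e_{g_-}\le2e_f$. Therefore $|e_{g_+}-e_f|\le C\gamma$ on $B$, and $g:=g_+$ has length at most $3M/4$. □

To keep the base point fixed, we need to control difference quotients.

**Lemma 4.4.** *Let $m>0$. Suppose that $f_i$ is $\ell_i$-Lipschitz, with $\sum_i\ell_i\le1$ and $\ell_i\le1/m$. For $h,s\in(0,1]$, the vectors*
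$$U(x):=\Big(\frac{f_i(x+h\mathbf e_1)-f_i(x)}h\Big)_i,\qquad x\in[-1,1]^n,$$
*lie within $C\sqrt{s/m}$ of a union of at most*
$$\mu(s,h):=Cs^{-(n+1)/2}h^{-(n-1)/2}$$
*linear subspaces of dimension at most $n+1$.*

**Proof.** Write $x=(\xi,x')$, let $\nabla'$ be the gradient in $x'$, and put
$$P(x):=f(x)+f(x+h\mathbf e_1)+\xi^2/2.$$
For each $x'$, the map $\partial_1P(\cdot,x')$ is an increasing bijection of $\mathbb R$. On the cube, $|\partial_1P|\le3$.

For $\sigma\in s\mathbb Z\cap[-4,3]$, consider the slice
$$\Sigma_\sigma:=\{y:\partial_1P(y)=\sigma,\ y'\in[-1,1]^{n-1}\}.$$
The map $Z(y):=y'+\nabla'P(y)$ sends it into $[-3,3]^{n-1}$. For $y,p\in\Sigma_\sigma$, inequality (5) gives
$$D_P(y,p)\le\langle\nabla'P(y)-\nabla'P(p),y'-p'\rangle\le|Z(y)-Z(p)|^2.$$
So we can select at most $C(sh)^{-(n-1)/2}$ points $p\in\Sigma_\sigma$ such that each $y\in\Sigma_\sigma$ has $D_P(y,p)\le sh$ for one of them. Over all slices, at most $\mu(s,h)$ points are selected.

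Given $x$ in the cube, take $\sigma$ with $\sigma\le\partial_1P(x)<\sigma+s$. Let $\bar x=(\bar\xi,x')\in\Sigma_\sigma$, so that $\bar\xi\le\xi$, and let $p$ be a selected point for $\bar x$. Put $\tilde x:=(\min\{\xi,\bar\xi+h\},x')$. Integrating $\partial_1P-\sigma$ from $\bar x$ to $\tilde x$ gives $D_P(\tilde x,p)\le2sh$.

The $i$-th coordinate of $h\,[U(\tilde x)-U(p)-U'(p)(\tilde x-p)]$ is
$$D_{f_i}(\tilde x+h\mathbf e_1,p+h\mathbf e_1)-D_{f_i}(\tilde x,p).$$
Hence
$$\|U(\tilde x)-U(p)-U'(p)(\tilde x-p)\|_1\le D_P(\tilde x,p)/h\le2s.$$
Each coordinate of $U$ is non-decreasing in $\xi$. If $\tilde x\ne x$, it follows that
$$\|U(x)-U(\tilde x)\|_1\le\partial_1f(\xi+h,x')-\partial_1f(\bar\xi+h,x')\le\partial_1P(x)-\sigma\le s.$$
Thus $U(x)$ lies within $\ell_1$-distance $3s$ of the span $V_p$ of $U(p)$ and the columns of $U'(p)$.

It remains to pass to the Euclidean distance. Let $T_p$ be the set of vectors $U(x)$ assigned to $p$. For $u\in T_p$, choose $\pi(u)\in V_p$ with $\|u-\pi(u)\|_1\le3s$. From the bounded set $\pi(T_p)$, choose a basis $(\pi(u_j))_j$ of its span whose determinant is, in absolute value, at least half the supremum. By Cramer's rule, $\pi(u)=\sum_j\lambda_j\pi(u_j)$ with $|\lambda_j|\le2$.

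The vector $v:=u-\sum_j\lambda_ju_j$ satisfies $\|v\|_1\le Cs$ and $|v_i|\le C\ell_i\le C/m$. Hence $|v|^2\le Cs/m$. The spans of the $u_j$, one for each $p$, are the required subspaces. □

**Proposition 4.5.** *Suppose that $f_i$ is $\ell_i$-Lipschitz, with $\sum_i\ell_i\le1$. For $0<\gamma\le1$ and $0\le\delta\le1$, the property*
$$|f_\chi(x)-f_\chi(y)|\le C(\gamma+\delta|x-y|)\quad\text{for all }x,y\in B$$
*costs at most $C\Psi(\gamma,\delta)$.*

**Proof.** If $\delta\le\gamma^{(n+1)/(n+3)}$, use Lemma 4.1 with $p_0=0$, $E=B$ and $\omega=4$. Otherwise we use (10), and put $m:=\Psi(\gamma,\delta)$. At cost at most $m$, we impose $\chi_i=0$ whenever $\ell_i>1/m$, and discard these indices.

For $j\ge0$, put $h_j:=2^{-j}\tau$ and $s_j:=2^j\log(1+\beta)=2^jm\delta^2$. By (10), and since $\beta/s_0\le e^{s_0}$,
$$\mu(s_j,h_j)=C2^{-j}m(\beta/s_0)^{(n+3)/2}\le C2^{-j}m\,e^{(n+3)s_0/2}. \tag{18}$$
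Here the formula defining $\mu$ is also used when $s_j>1$.

Let $T_j$ be the set of vectors $U(x)$ for $h=h_j$. We claim that
$$\sup_{v\in T_j}|\langle\chi,v\rangle|\le C\sqrt{s_j/m}=C2^{j/2}\delta \tag{19}$$
costs at most $C2^{-j}m$.

If $s_j\le1$, apply Lemma 4.4 with $s=4^{-k}s_j$, and then Lemma 2.4(i) and (18).

If $s_j>1$, apply Lemma 4.4 with $s=4^{-k}$, and note that $|v|\le m^{-1/2}$ on $T_j$. By (18),
$$\frac{\mu(1,h_j)}{2^{-j}m}\le Cs_j^{(n+1)/2}e^{(n+3)s_0/2}\le e^{Cs_j}.$$
So Lemma 2.4(ii), with cost $2^{-j}m$, gives (19).

Impose (19) for all $j$ and all $n$ coordinate directions. The total cost is at most $Cm$, and we obtain
$$|f_\chi(x+h_j\mathbf e_k)-f_\chi(x)|\le C2^{-j/2}\gamma\qquad(x\in[-1,1]^n).$$
A coordinate segment of length $\lambda$ splits into at most $\lambda/\tau$ steps of length $h_0$, followed by at most one step of each length $h_j$, $j\ge1$. The increment of $f_\chi$ along it is therefore at most $C(\delta\lambda+\gamma)$. Any two points of $B$ are joined within the cube by $n$ such segments. □

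## 5. Sums that resist reduction

We need matrices with entries $\pm1$ that detect every vector. A Hadamard matrix $H$ of order $R$ exists whenever $R$ is a power of two, and it satisfies $R^{-1}|Hu|^2=|u|^2$. With more rows, one can detect vectors more strongly.

**Lemma 5.1.** *There is an absolute constant $C_0\ge1$ such that, for all integers $k,d\ge1$, some $\pm1$ matrix $H$ with $kd$ columns and at most $e^{C_0k}d$ rows satisfies*
$$\max_\nu(Hu)_\nu\ge\frac{\|u\|_1}{2\sqrt d}\quad\text{for all }u\in\mathbb R^{kd}.$$

**Proof.** Split the coordinates into $k$ blocks of size $d$, and let $\zeta$ be uniform on $\{\pm1\}^{kd}$. For each block $b$, the Paley–Zygmund inequality and symmetry give $\mathbb P(\langle\zeta_b,u_b\rangle\ge|u_b|/2)\ge3/32$. By independence, the half-space $\{\zeta:\langle\zeta,u\rangle\ge\|u\|_1/(2\sqrt d)\}$ has probability at least $p:=(3/32)^k$.

The ε-net theorem [10, Theorem 10.2.4] states that, for a class of VC dimension at most $D\ge2$ and for $p\le1/2$, some set of $O((D/p)\log(1/p))$ points meets every member of probability at least $p$. Half-spaces in $\mathbb R^{kd}$ have VC dimension $kd+1$. Take the resulting points as the rows of $H$. □

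**Proposition 5.2.** *There is $\theta=\theta(n)\in(0,1)$ with the following property. For $0<\gamma\le1$ and $0\le\delta\le1$, there is a finite family of convex functions $f_i:\mathbb R^n\to\mathbb R_+$ such that:*

*(i) the sum $f$ is $\frac18$-Lipschitz, and $f\le1$ on $2B$;*

*(ii) every real linear combination $g=\sum_iw_if_i$ satisfying*
$$|(g-f)(x)-(g-f)(y)|\le\theta(\gamma+\delta|x-y|)\quad\text{for all }x,y\in\tfrac18B \tag{20}$$
*has at least $c\Psi(\gamma,\delta)$ non-zero coefficients.*

**Proof.** Raising $\delta$ to $\gamma^{(n+1)/(n+3)}$, if it is smaller, weakens (20) and changes $\Psi$ by a bounded factor. We may therefore use (10).

*Step 1: the family.* Let $L\ge1$ be an integer with $t:=L\tau\le1$. Let $H$ be a $\pm1$ matrix with $R$ columns and at most $t^{-(n-1)/2}$ rows. Both will be chosen in Step 3.

To the rows $\nu$ assign distinct points $z_\nu\in\Lambda\sqrt t\,\mathbb Z^{n-1}\cap[0,\Lambda]^{n-1}$, where $\Lambda=\Lambda(n)$ is large. For $n=1$ there is a single row. Write $x=(x_1,x')$ and $y_\nu:=(x'-z_\nu)/\sqrt t$.

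The indices are the triples $i=(a,b,l)$, with
$$a\in\{0,\dots,L-1\}^{n-1},\qquad b\in\{0,\dots,L-1\},\qquad1\le l\le R.$$
There are $M:=L^nR$ of them. Define
$$\phi_i(x'):=\max_\nu\big\{|x'|^2-t|y_\nu|^2+\tau(\langle a,y_\nu\rangle+3b+H_{\nu l})\big\},\qquad\tilde f_i(x):=\frac{(\phi_i(x')-x_1)^+}{M}.$$
Each expression in braces is affine in $x'$, with coefficients bounded by $C$. So $\tilde f_i$ is convex, and $\sum_i\tilde f_i$ is $C$-Lipschitz and at most $C$ at the origin.

If $y_\nu\in[0,1]^{n-1}$, the maximum is attained at $\nu$. Indeed, subtract $|x'|^2$ and divide by $t$. The $\nu$-th expression is then at least $-n$. Any other is at most $-|y_{\nu'}|^2+\sqrt n|y_{\nu'}|+3$, where $|y_{\nu'}|\ge\Lambda-\sqrt n$.

All points used below lie in a ball whose radius depends only on $n$. We set $f_i(x):=c\tilde f_i(Cx)$, with the constants chosen so that (i) holds and these points correspond to points of $\frac18B$.

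*Step 2: a Fourier estimate.* Suppose that (20) holds, and put $u_i:=(w_i-1)/M$. Fix $\nu$, and use the coordinates
$$x'=z_\nu+\sqrt t\,y,\qquad x_1=|x'|^2-t|y|^2+\tau\xi,$$
with $y\in[0,1]^{n-1}$ and $|\xi|\le(n+4)L$. In these coordinates,
$$\sum_i(w_i-1)\tilde f_i=\tau\sum_iu_i\big(\langle a,y\rangle+3b+H_{\nu l}-\xi\big)^+.$$
The central second difference of this function in $\xi$, with step $1/4$, is $\tau A(\xi,y)$, where
$$A(\xi,y):=\sum_iu_i\,\psi\big(\xi-\langle a,y\rangle-3b-H_{\nu l}\big),\qquad\psi:=(1/4-|\cdot|)^+.$$
The function $A$ vanishes for $|\xi|>(n+3)L$. Since $\gamma=\delta\tau$, (20) gives $|A|\le C\theta\delta$. Hence
$$\int_{[0,1]^{n-1}}\int_{\mathbb R}A^2\,d\xi\,dy\le CL\theta^2\delta^2.$$

The Fourier transform of $A$ in $\xi$ is
$$\hat\psi(\omega)\sum_ae^{-2\pi\mathrm i\omega\langle a,y\rangle}P_a(\omega),\qquad P_a(\omega):=\sum_{b,l}u_{a,b,l}\,e^{-2\pi\mathrm i\omega(3b+H_{\nu l})}.$$
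On $[1,2]$, the function $\hat\psi(\omega)=\sin^2(\pi\omega/4)/(\pi\omega)^2$ is bounded below by a positive constant. For such $\omega$, the exponentials indexed by $a$ are orthogonal on $[0,1/\omega]^{n-1}$. By Plancherel's theorem, the double integral above is at least $c\sum_a\int_1^2|P_a|^2$.

The integers $3b\pm1$ are distinct. Writing $u_{ab}:=(u_{a,b,l})_l$, we get
$$\int_1^2|P_a|^2=\sum_b\sum_{\sigma=\pm1}\Big(\sum_{l:\,H_{\nu l}=\sigma}u_{a,b,l}\Big)^2\ge\frac12\sum_b(Hu_{ab})_\nu^2.$$
Therefore
$$\sum_{a,b}(Hu_{ab})_\nu^2\le CL\theta^2\delta^2\quad\text{for every row }\nu. \tag{21}$$

*Step 3: the parameters.* Suppose that at most $M/2$ of the $w_i$ are non-zero. Then $|u|^2\ge1/(2M)$ and $\|u\|_1\ge1/2$. If $H$ is a Hadamard matrix, averaging (21) over $\nu$ gives
$$1\le C\theta^2LM\delta^2. \tag{22}$$
We distinguish three cases. In each, (10) shows that $t\le1$ and that $H$ has at most $t^{-(n-1)/2}$ rows.

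- If $\beta\le1$, take $L:=\lfloor1/\beta\rfloor$. Let $H$ be Hadamard, of order the largest power of two not exceeding $t^{-(n-1)/2}$. Then $M\asymp\beta\delta^{-2}\asymp\Psi$ and $LM\delta^2\le C$.

- If $1<\beta<e^{C_0}$, take $L:=1$. Let $H$ be Hadamard, of order the largest power of two not exceeding $\delta^{-2}$. Again $M\asymp\Psi$ and $LM\delta^2\le1$.

- If $\beta\ge e^{C_0}$, take $L:=1$. Let $H$ be given by Lemma 5.1 with $k:=\lfloor(\log\beta)/C_0\rfloor$ and $d:=\lfloor\delta^{-2}\rfloor$. It has at most $\beta\delta^{-2}$ rows, and $M=kd\asymp\Psi$. Moreover, $\max_\nu(Hu)_\nu\ge\delta/4$.

For small $\theta$, we contradict (22) in the first two cases and (21) in the third. Hence more than $M/2\ge c\Psi$ coefficients are non-zero. □

## 6. Length of the reduction of a Lebesgue sum

We now give the two main results. The first requires no qualification or boundedness condition.

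**Theorem 6.1.** *(a) Let $f_i\in\Gamma_0$, $i\in I$, have a proper Lebesgue sum $f$, and let $0<\gamma\le1/2$. There is a subsum $g$ of length at most $C\Phi(\gamma)$ such that*
$$|e_f-e_g|\le\gamma\quad\text{on }B. \tag{23}$$
*It can be taken plain if $I$ is finite. In particular, Proposition 3.4 applies to both $(f,g)$ and $(g,f)$.*

*(b) For $0<\gamma\le c$, there is a finite family in $\Gamma_0$, with proper sum, for which every subsum satisfying (23) has length at least*
$$c\max\{\gamma^{-2n/(n+3)},\gamma^{-(n-1)/2}\}.$$
*Thus the order in (a) is optimal for $n\ne3$, and optimal up to the factor $\log(1/\gamma)$ for $n=3$.*

**Proof.** (a) By Lemma 3.3 we may start from a finite subsum, with error at most $\gamma$. If $I$ is finite, we start from $f$ itself.

Put $N_k:=C_1\Phi(2^{-k}\gamma)$. Then $N_k\to\infty$ and $N_{k+1}\le CN_k$. As long as the current length $M$ is at least $N_0$, take the largest $k$ with $N_k\le M$. Apply Proposition 4.3 to the current weighted terms, with accuracy $2^{-k}\gamma$.

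A given $k$ is used only while $N_k\le M<CN_k$. Since each step multiplies $M$ by at most $3/4$, this happens at most $C$ times. We end with fewer than $N_0$ terms and total error at most $C\gamma$. Replacing $\gamma$ by $\gamma/C$ proves (a).

(b) Both families below are nonnegative, so every subsum is a plain one.

First let $n\ge2$ and $\eta:=9\gamma\le1$. Choose at least $c\gamma^{-(n-1)/2}$ unit vectors $v_i$ with $\langle v_i,v_j\rangle\le1-\eta$ for $i\ne j$. Let $f_i$ be the indicator of $\{\langle v_i,\cdot\rangle\le1/2\}$. Then $e_f(v_i)=1/8$. If a subsum $g$ omits $i$, it vanishes at $\frac{1+\eta}2v_i$, so
$$e_g(v_i)\le(1-\eta)^2/8<1/8-\gamma.$$
Hence (23) requires every term.

Next, for any $n$, take the family of Proposition 5.2 with parameters $(2\gamma/\theta,0)$. Let $g$ satisfy (23). Put $F:=f+q$, $G:=g+q$ and
$$F_1(x):=\max_{z\in B}\{\langle z,x\rangle-F^*(z)\},\qquad G_1(x):=\max_{z\in B}\{\langle z,x\rangle-G^*(z)\}.$$
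By (4), $|F_1-G_1|\le\gamma$. On $\frac14B$, the subgradients of $F$ have norm at most $3/8$, so $F_1=F$ there. Consequently, for small $\gamma$, the subgradients of $G_1$ on $\frac18B$ have norm at most $3/8+16\gamma<1$.

For $x\in\frac18B$, a maximizer in the definition of $G_1(x)$ is such a subgradient, so it is interior to $B$. By concavity it is a global maximizer, and $G_1(x)=G(x)$. Thus $|f-g|\le\gamma$ on $\frac18B$. By Proposition 5.2, the length of $g$ is at least $c\gamma^{-2n/(n+3)}$. □

When the sum is bounded near $B$, the base point need not move, and the bounds match in every dimension.

**Theorem 6.2.** *(a) Let $f_i\in\Gamma_0$, $i\in I$, have a Lebesgue sum satisfying $|f|\le1$ on $2B$. Let $0<\gamma\le1$ and $0\le\delta\le1$. There is a plain subsum $g$ of length at most $C\Psi(\gamma,\delta)$ such that, for all $x\in B$ and $\varepsilon\ge0$,*
$$\partial_\varepsilon(f+\mathrm I_B)(x)\subset\partial_{\varepsilon+\gamma}(g+\mathrm I_B)(x)+\delta B,$$
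$$\partial_\varepsilon(g+\mathrm I_B)(x)\subset\partial_{\varepsilon+\gamma}(f+\mathrm I_B)(x)+\delta B.$$

*(b) For $0<\gamma\le c$ and $0\le\delta\le c$, there is a finite family as in (a) for which every subsum satisfying either inclusion, for all $x\in B$ and $\varepsilon\ge0$, has length at least $c\Psi(\gamma,\delta)$.*

**Proof.** By Proposition 3.5, each inclusion is equivalent to (8). Part (b) follows from Proposition 5.2 with parameters $(\gamma/\theta,\delta/\theta)$, together with (9).

For (a), note that $f$ is convex and finite near the origin, hence proper. By Lemma 3.1,
$$f_i=f_i(0)+\langle a_i,\cdot\rangle+\psi_i,\qquad\psi_i\ge0=\psi_i(0),\qquad\sum_i|a_i|<+\infty.$$
On $2B$ we have $\sum_i\psi_i(x)\le f(x)+f(-x)-2f(0)\le4$. Let $\ell_i$ be given by Lemma 2.2, so that $\sum_i\ell_i\le C$. Since $|f_i|\le|f_i(0)|+|a_i|+\ell_i$ on $B$, the sum converges uniformly there. With uniform error at most $\gamma$, we may assume that it has finitely many terms, say $M_0$.

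Replace $\psi_i$ by the supremum of its supporting affine functions at points of $B$, and then mollify. This gives convex, $\ell_i$-Lipschitz, $C^1$ functions on $\mathbb R^n$, arbitrarily close to the $\psi_i$ on $B$. The weights produced below are at most $2^{M_0}$, so this replacement also causes a uniform error of at most $\gamma$ if the mollification is fine enough.

Suppose that the current weights $w_i$ have $M$ non-zero entries and satisfy $\sum_iw_i\ell_i\le C$. Apply Proposition 4.5 to the functions $w_i\psi_i/C$, with parameters $(2^{-k}\gamma,2^{-k}\delta)$, and add the $n+1$ equations
$$\sum_i\chi_iw_ia_i=0,\qquad\sum_i\chi_iw_i\ell_i=0.$$
If $M\ge N_k:=C_2\Psi(2^{-k}\gamma,2^{-k}\delta)$, with $C_2=C_2(n)$ large, Lemma 2.3 gives new weights $(1+\chi_i)w_i$ with at most $3M/4$ non-zero entries. The value of $\sum_iw_i\ell_i$ is unchanged. The old and new sums satisfy (8) with right side $C2^{-k}(\gamma+\delta|x-y|)$.

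By (9), $N_k\to\infty$ and $N_{k+1}\le4N_k$. Iterating as in Theorem 6.1, we reach fewer than $N_0$ terms, and (8) holds with right side $C(\gamma+\delta|x-y|)$. Replace $(\gamma,\delta)$ by $(\gamma/C,\delta/C)$ and use (9). □

**Remark 6.3.** Fix a small $\delta>0$ and let $\gamma\downarrow0$ in Theorem 6.2. For $n=1$, the worst-case length is eventually of order $\delta^{-1}$. For $n\ge2$, it grows like $\delta^{-2}\log(1/\gamma)$. So the distinction between one and several variables, found in [16] for random sampling, persists when the terms and weights are chosen optimally.

**Remark 6.4.** Take $\gamma=\delta^2$ in Theorem 6.2(a), with $0<\delta\le1/2$. By the Brøndsted–Rockafellar theorem, the graphs of the exact subdifferentials of $f+\mathrm I_B$ and $g+\mathrm I_B$ are then at Hausdorff distance at most $3\delta$. The length of $g$ is at most $C\delta^{-(3n+1)/(n+3)}$ for $n\le5$, and at most $C\delta^{-2}\log(1/\delta)$ for $n\ge6$. We do not claim that these bounds are optimal for this weaker conclusion.
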